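# The Exact Regret of Optimism in Combinatorial Semi-Bandits and Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithm for stochastic combinatorial semi-bandits, CUCB, plays the action with the largest sum of per-arm upper confidence bounds. Its regret analysis is known to be tight only on special action sets. We determine its asymptotic regret on every instance, allowing ties and arbitrary dependence between arms. The regret follows the Lai–Robbins formula, evaluated at *effective gaps* that solve an explicit convex program. The limit holds almost surely and in expectation. The same theorem covers KL indices and optimistic value iteration in episodic MDPs. We deduce that, among action sets of fixed cardinality, CUCB meets the Graves–Lai lower bound on all Gaussian instances with a unique optimum exactly when the actions are the bases of a matroid. We also give a finite-time bound in terms of the same constant.

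## Introduction

In a combinatorial semi-bandit, a learner repeatedly selects a set of at most $m$ arms, such as a path, a matching or a ranked list, and observes their rewards. The most widely used algorithm is CUCB, also called CombUCB1 (Gai, Krishnamachari, and Jain 2012; Chen, Wang, and Yuan 2013). It adds a bonus to each empirical mean and calls an offline optimizer. Optimistic value iteration does the same in reinforcement learning.

Kveton et al. (2015) bound the regret of CUCB by $O(\sum_e m\log T/\Delta_{e,\min})$, where $\Delta_{e,\min}$ is the smallest positive gap of an action containing $e$. This has the right order for disjoint paths and is too large by a factor of $m$ for matroids. To our knowledge, the regret on a general instance has remained open, even up to a constant factor. The difficulty is that gaps belong to actions and bonuses belong to arms, so overlapping actions share their exploration.

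We start from an idea of Chen, Zhao, and Li (2022). In position-based ranking, the natural gap of an item–position pair can be negative. They replace it by a nonnegative surrogate whose sum over any list is at most the gap of that list, and use the surrogate in a self-bounding argument. We consider all such surrogates on an arbitrary action set, and show that an optimistic algorithm's own bonuses approach this set. This gives an inequality opposite to the self-bounding one, and the two together determine the regret.

We obtain three results.

- A finite-time bound $24H\log(T+1)+2md$ for $d$ arms, where $H$ is the least sum of reciprocal surrogate gaps (Theorem 1).
- The exact limits of the regret and the exploration counts, for square-root bonuses, KL indices and episodic MDPs (Theorem 2).
- A characterization of the instances and action sets on which CUCB is asymptotically optimal (Theorem 3).

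Table 1 compares them with earlier results.

| | Coefficient of $\log T$ | Scope | Type |
|---|---|---|---|
| Kveton et al. (2015) | $534\sum_e m/\Delta_{e,\min}$ | Any action set | Upper bound |
| Wang and Chen (2017) | $O(\sum_e m/\Delta_{e,\min})$ | Also triggered arms | Upper bound |
| Talebi and Proutiere (2016) | Lai–Robbins sum over exchange gaps | Matroids | Exact |
| Simchowitz and Jamieson (2019); Dann et al. (2021) | Sums of inverse value or return gaps, with horizon factors | MDPs | Upper bound |
| This work, CombUCB1 | $\frac32H$, where $H\le\sum_e m/\Delta_{e,\min}$ | Any action set | Exact |
| This work, general | Lai–Robbins sum over effective gaps | Any action set; MDPs | Exact |

*Table 1: Instance-dependent regret of optimistic algorithms. The earlier MDP bounds concern variance-dependent bonuses, and ours concerns Hoeffding bonuses.*

**Related Work.** Self-bounding was developed for best-of-both-worlds learning by Wei and Luo (2018) and Zimmert and Seldin (2019). The clipping thresholds of Dann et al. (2021) also divide the gap of a policy among state–action pairs. Both devices yield upper bounds.

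For ordinary multi-armed bandits, the limiting sample counts of UCB are understood (Kalvit and Zeevi 2021; Khamaru and Zhang 2024). For structured problems, Lattimore and Szepesvári (2017) show by example that optimism can miss the asymptotic lower bound. Other semi-bandit algorithms improve on CUCB when rewards are independent (Combes et al. 2015; Cuvelier, Combes, and Gourdin 2021). Our proof views greedy play as ascent on a concave function, a view familiar from the Frank–Wolfe method (Berthet and Perchet 2017).

## Setting

There are $d$ arms with means $\mu\in\mathbb R^d$ and a finite action set $\mathcal A$. Action $a$ samples arm $e$ with probability $x_{a,e}$ and has value $v(a)=\langle x_a,\mu\rangle$. Every arm has $x_{a,e}>0$ for some $a$. We study two cases.

In a **semi-bandit**, $a\subseteq[d]$ and $x_a$ is its indicator vector. Reward vectors are i.i.d. over rounds, with arbitrary dependence between coordinates. Each arm is sampled once before round 1, which takes at most $d$ uncounted rounds.

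In an **episodic MDP**, there are finitely many states and controls, a horizon $L$, a fixed initial state, unknown transitions and rewards in $[0,1]$. A round is an episode. The arms are the reachable (step, state, control) triples. The actions are the deterministic Markov policies, and $x_a$ is the occupancy measure of $a$.

Let $v^*=\max_a v(a)$ and $\Delta_a=v^*-v(a)$. If $A_t$ is played in round $t$, the pseudo-regret is the random variable $R_T=\sum_{t\le T}\Delta_{A_t}$.

**Notations.** We assume that some action is suboptimal and write $\Delta_{\min}$ for the least positive gap. Let $m=\max_a\|x_a\|_1$. Let $E_0$ be the set of arms with $x_{a,e}=0$ for every optimal $a$. The number of samples of $e$ before round $t$ is $N_e=N_e(t)$, replaced by 1 if there are none, and $\hat\mu_e$ is their mean. The Bernoulli relative entropy is $\mathrm{kl}$.

## Algorithm

Fix a positive nondecreasing schedule $f_t$ such that $\sum_te^{-f_t}<\infty$ and $f_t/\log t$ has a finite limit. The limit is necessarily at least 1. Examples are $3\log(t+1)$ and $\log(t+2)+2\log\log(t+2)$.

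> **Algorithm 1: Coordinatewise optimism**
>
> For $t=1,2,\dots$:
> 1. Compute an upper confidence bound $U_{t,e}$ for every arm.
> 2. Play any $A_t$ maximizing $I_t(a)=\langle\hat x_a,U_t\rangle$.
> 3. Update the statistics of the sampled arms.

We analyze three versions.

- **CUCB** is for semi-bandits whose centered rewards are each sub-Gaussian with variance proxy $\sigma^2$. It uses $\hat x_a=x_a$ and $U_{t,e}=\hat\mu_e+\sqrt{2\sigma^2f_t/N_e}$. Up to a shift of time, CombUCB1 is the case $\sigma=1/2$, $f_t=3\log(t+1)$.
- **KL-CUCB** is for Bernoulli semi-bandits with $\mu\in(0,1)^d$. It uses $\hat x_a=x_a$ and $U_{t,e}=\max\{q\le1:N_e\,\mathrm{kl}(\hat\mu_e,q)\le f_t\}$.
- **OVI** is optimistic value iteration for MDPs. It uses the CUCB bound with $\sigma=L/2$, and $\hat x_a$ is the occupancy measure under the empirical transitions $\hat P$. An unvisited triple has $\hat\mu_e=0$ and $\hat P_e=0$. This is an anytime, untruncated form of UCBVI with Hoeffding bonuses (Azar, Osband, and Munos 2017).

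For CUCB and OVI, put $D_e(s)=s^2/(2\sigma^2)$. For KL-CUCB, put $D_e(s)=\mathrm{kl}(\mu_e,\mu_e+s)$, which is infinite for $s\ge1-\mu_e$.

## Regret Analysis

This section defines the effective gaps, gives the finite-time bound and the exact limit, and compares the limit with the lower bound for all algorithms.

### Upper Bound

**Definition 1.** The set of *surrogate gaps* is
$$
S=\{s\in\mathbb R_{\ge0}^d:\ \langle x_a,s\rangle\le\Delta_a\text{ for all }a\in\mathcal A\}.
$$
Let $\Phi_e(s)=\int_s^\infty dy/D_e(y)$. A vector of *effective gaps* is any minimizer $s^*$ of $\sum_{e\in E_0}\Phi_e(s_e)$ over $S$. Call the minimum $\Phi^*$.

Thus $S$ consists of the reward increases that leave the optimal value unchanged. It is compact, and its elements vanish outside $E_0$. Lemma 2 of Chen, Zhao, and Li (2022) exhibits one point of $S$ for position-based ranking.

The vector equal to $\Delta_{\min}/m$ on $E_0$ and zero elsewhere lies in $S$, so $\Phi^*<\infty$. A minimizer exists by lower semicontinuity, and it is positive on $E_0$ because $\Phi_e(0)=\infty$. For CUCB and OVI, $\Phi_e(s)=2\sigma^2/s$, so $s^*$ attains
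$$
H:=\min_{s\in S}\sum_{e\in E_0}\frac1{s_e}.
$$

Summing the constraints of $S$ over rounds gives the self-bounding constraint.

**Lemma 1.** For every finite set $\mathcal T$ of rounds and every $s\in S$,
$$
\sum_{t\in\mathcal T}\Delta_{A_t}\ge\sum_{e\in E_0}s_e\sum_{t\in\mathcal T}x_{A_t,e}.
$$

**Theorem 1.** In a semi-bandit with rewards in $[0,1]$ and a unique optimal action, CombUCB1 satisfies
$$
\mathbb ER_T\le24H\log(T+1)+2md.
$$

The choice $s_e=\Delta_{e,\min}/m$ on $E_0$ is feasible. Hence $H\le\sum_{e\in E_0}m/\Delta_{e,\min}$, and the theorem recovers the earlier bound.

*Proof.* Let $a^*$ be optimal and $g_t=\sqrt{1.5\log(t+1)}$. Call round $t$ good if $|\hat\mu_e-\mu_e|\le g_t/\sqrt{N_e}$ for all $e$. By Hoeffding's inequality, it fails to be good with probability at most $2dt/(t+1)^3$. Such rounds cost at most $2md$ in expectation.

In a good round, $I_t(A_t)\ge I_t(a^*)$ gives $\Delta_{A_t}\le2g_T\sum_{e\in A_t\setminus a^*}N_e^{-1/2}$. Let $R'$ be the regret in good rounds and $P_e$ the number of good rounds that sample $e$. By Cauchy–Schwarz and Lemma 1,
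$$
R'\le4g_T\sum_{e\in E_0}\sqrt{P_e}\le4g_T\Big(H\sum_{e\in E_0}s_e^*P_e\Big)^{1/2}\le4g_T\sqrt{HR'}.
$$
Thus $R'\le16g_T^2H$. ∎

### Exact Limit

**Theorem 2.** For each of CUCB, KL-CUCB and OVI, on every instance, almost surely
$$
\frac{N_e(T)}{f_T}\to\frac1{D_e(s_e^*)}\quad(e\in E_0),
\qquad
\frac{R_T}{f_T}\to\sum_{e\in E_0}\frac{s_e^*}{D_e(s_e^*)}.
$$
The second limit also holds in $L^1$. For CUCB and OVI it equals $2\sigma^2H$.

Each arm of $E_0$ is therefore explored as if it belonged to an ordinary bandit and had gap $s_e^*$. In particular, the coefficient of $\log T$ in Theorem 1 is within a factor of 16 of the truth on every instance it covers.

*Proof sketch.* Consider CUCB and ignore lower-order terms. Put $g=\sqrt{2\sigma^2f_t}$ and $Q=\sum_{e\in E_0}\sqrt{N_e}$.

An action is played only when its bonus covers its gap, so $dR\le2g\,dQ$. Conversely, frequently played actions have index at most about $v^*$, and no other index can be larger when they are played. The bonus vector therefore lies in $S$, which gives $Q\ge gH$.

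Integrating by parts and applying Lemma 1,
$$
R\le2gQ-2\int Q\,dg\le2g\sqrt{HR}-g^2H.
$$
This says $(\sqrt R-g\sqrt H)^2\le0$. The full proof is in Appendix A.

**Corollary 1.** For CUCB with a unique optimal action and any arm $e$, the quantity $\sqrt{N_e}(\hat\mu_e-\mu_e)$ converges in law to a centered Gaussian with the variance of that arm.

*Proof.* Theorem 2 makes $N_e(T)$ asymptotic to a deterministic divergent sequence. For arms of the optimal action, that sequence is $T$. Apply Anscombe's (1952) central limit theorem for such random sample sizes. ∎

### Comparison with the Lower Bound

Consider a semi-bandit with independent $\mathcal N(\mu_e,\sigma^2)$ rewards and a unique optimal action $a^*$. For weights $n_a\ge0$ on the suboptimal actions, write $w_e=\sum_{a\ni e}n_a$, and let
$$
c=\inf\Big\{\sum_an_a\Delta_a:\ \sum_{e\in a\setminus a^*}\frac1{w_e}\le\Delta_a^2\text{ for all }a\Big\}.\tag{1}
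$$
Any algorithm whose expected regret is $o(T^\alpha)$ for all $\alpha>0$ and all means satisfies $\liminf\mathbb ER_T/\log T\ge2\sigma^2c$ (Graves and Lai 1997; see Cuvelier, Combes, and Gourdin 2021 for this form). By Theorem 2, CUCB with $f_t\sim\log t$ meets this bound exactly when $H=c$.

For $e\notin a^*$, let $\delta_e=\min\{\Delta_a:a\setminus a^*=\{e\}\}$, with $\min\emptyset=\infty$.

**Theorem 3.**

1. We have $c\le H\le mc$, and both bounds are attained.
2. $H=c$ if and only if $\Delta_a\ge\sum_{e\in a\setminus a^*}\delta_e$ for every action $a$.
3. Suppose that all actions have $m$ elements. Then $H=c$ for every $\mu$ with a unique optimum if and only if $\mathcal A$ is the set of bases of a matroid.

Talebi and Proutiere (2016) proved optimality on matroids for Bernoulli rewards. The converse and the instance-wise criterion are the new parts. The proof is in Appendix B.

## Examples

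**Episodic MDPs.** Consider functions $V$ with $V_{L+1}=0$ and $V_1=v^*$ at the initial state. By dynamic programming with rewards $\mu+s$, a vector $s\ge0$ lies in $S$ exactly when some such $V$ satisfies
$$
s_e\le V_h(y)-\mu_e-P_eV_{h+1}\quad\text{for all }e=(h,y,u).
$$
So $H$ is the value of a convex program of polynomial size. The usual value gaps correspond to the single choice $V=V^*$.

For example, let $L=2$, with two controls at the first step and one in each later state. The optimal control leads to a state of its own. The other has gap $\varepsilon$ and leads to state $i\in[n]$ with probability $p_i>0$. There is one nontrivial constraint, and Cauchy–Schwarz gives
$$
H=\Big(1+\sum_i\sqrt{p_i}\Big)^2\Big/\varepsilon.
$$
The value gaps do not depend on $p$, yet $H$ ranges from about $4/\varepsilon$ to $(1+\sqrt n)^2/\varepsilon$. This quantifies, for OVI, the dependence on the number of states and the minimal gap identified by Simchowitz and Jamieson (2019).

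**Assignments.** For perfect matchings of $K_{n,n}$, the earlier bound has order $n^3\log T/\Delta_{\min}$. The worst case for CUCB is smaller by a factor of order $n/\log n$.

**Proposition 1.** Let $n\ge2$. Among assignment instances with a unique optimum and $\Delta_{\min}\ge\Delta$, the largest value of $H$ is $\frac{n^2}{\Delta}\sum_{l=1}^{n-1}\frac1l$.

The proof is in Appendix C.

## Conclusions

Coordinatewise optimism has an exact asymptotic regret, given by the Lai–Robbins formula at the effective gaps. Among action sets of fixed cardinality, matroids are the only ones on which CUCB always matches the Gaussian lower bound.

The limit theorem gives no convergence rate. It does not cover schedules tuned to a known horizon, truncated indices, or MDP bonuses that depend on the variance of the optimistic value function.

## References

- Anscombe, F. J. 1952. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*
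- Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. *ICML*.
- Berthet, Q.; and Perchet, V. 2017. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.
- Brualdi, R. A. 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*
- Chen, C.; Zhao, C.; and Li, S. 2022. Simultaneously learning stochastic and adversarial bandits under the position-based model. *AAAI*.
- Chen, W.; Wang, Y.; and Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Combes, R.; Talebi, M. S.; Proutiere, A.; and Lelarge, M. 2015. Combinatorial bandits revisited. *NeurIPS*.
- Cuvelier, T.; Combes, R.; and Gourdin, E. 2021. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. *ALT*.
- Dann, C.; Marinov, T. V.; Mohri, M.; and Zimmert, J. 2021. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*.
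- Gai, Y.; Krishnamachari, B.; and Jain, R. 2012. Combinatorial network optimization with unknown variables. *IEEE/ACM Trans. Networking*.
- Graves, T. L.; and Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Huang, H.; Ma, J.; Shapira, A.; Sudakov, B.; and Yuster, R. 2012. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. arXiv:1202.2602.
- Kalvit, A.; and Zeevi, A. 2021. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- Khamaru, K.; and Zhang, C.-H. 2024. Inference with the upper confidence bound algorithm. Preprint.
- Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lattimore, T.; and Szepesvári, C. 2017. The end of optimism? *AISTATS*.
- Simchowitz, M.; and Jamieson, K. 2019. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
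- Talebi, M. S.; and Proutiere, A. 2016. An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*.
- Wang, Q.; and Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
- Wei, C.-Y.; and Luo, H. 2018. More adaptive algorithms for adversarial bandits. *COLT*.
- Zimmert, J.; and Seldin, Y. 2019. An optimal algorithm for stochastic and adversarial bandits. *AISTATS*.

## Appendix A. Proof of Theorem 2

### A.1 Preliminaries

Let $\psi_e(z)$ be the positive solution $s$ of $D_e(s)=1/z$. It is strictly decreasing and extends continuously to a map $[0,\infty]\to[0,\infty]$ with $\psi_e(\infty)=0$. Its integral $\Psi_e(z)=\int_0^z\psi_e$ is finite, concave, and $o(z)$ at infinity. For CUCB, $\Psi_e(z)$ is proportional to $\sqrt z$, the Tsallis potential used as a regularizer by Chen, Zhao, and Li (2022).

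Computing the area $\int_0^\infty(\psi_e(z)-s)_+\,dz$ in two ways gives, for $s>0$,
$$
\Phi_e(s)=\max_{z\ge0}\{\Psi_e(z)-sz\},\quad\text{attained only at }z=1/D_e(s).\tag{2}
$$

Define
$$
M_e(t)=1+\sum_{k<t}x_{A_k,e},\qquad z_{t,e}=M_e(t)/f_t,\qquad b_{t,e}=\psi_e(z_{t,e}).
$$
In a semi-bandit, $M_e=N_e$.

Choose a most frequently played action in rounds $(t/2,t]$, and let $\tau=\tau(t)$ be its last play in that interval. Then
$$
M_e(\tau)\ge x_{A_\tau,e}\,\frac{t}{2|\mathcal A|}\quad\text{for all }e,\qquad f_\tau/f_t\to1.\tag{3}
$$

All three indices can be written as
$$
I_t(a)-v(a)=\sum_e\hat x_{a,e}\,\xi^a_{t,e}.\tag{4}
$$
In a semi-bandit, take $\xi^a_{t,e}=U_{t,e}-\mu_e$ and define the error $\epsilon^a_{t,e}=\hat\mu_e-\mu_e$. For OVI, let $V^a$ be the true value function of $a$. For $e$ at step $h$, take
$$
\epsilon^a_{t,e}=\hat\mu_e-\mu_e+(\hat P_e-P_e)V^a_{h+1},\qquad
\xi^a_{t,e}=\sqrt{2\sigma^2f_t/N_e}+\epsilon^a_{t,e}.
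$$
Then (4) follows by telescoping the Bellman equation of $a$ under $\hat P$. In all cases $\|\hat x_a\|_1\le m$, and $\hat x_{a,e}>0$ implies $x_{a,e}>0$.

Each error is a centered mean of $N_e$ i.i.d. variables with variance proxy $\sigma^2$, where we put $\sigma=1/2$ for KL-CUCB. The only exception is an unvisited triple, for which $|\epsilon^a_{t,e}|\le L$. There are finitely many pairs $(a,e)$, and $N_e\le t$. The law of the iterated logarithm therefore gives, almost surely,
$$
\epsilon^a_{t,e}=o\big(\sqrt{f_t/N_e}\big)\quad\text{for all }a,e.\tag{5}
$$

### A.2 Expansion of the index

**Lemma 2.** Almost surely, $I_t(a)-v(a)=(1+o(1))\langle x_a,b_t\rangle$ for every $a$.

*Proof.* For CUCB this is (5).

For KL-CUCB, it suffices to show $(U_{t,e}-\mu_e)/b_{t,e}\to1$ along every subsequence on which $z_{t,e}\to z\in[0,\infty]$.

- If $z=0$, then $b_{t,e}\to1-\mu_e$. Also $U_{t,e}\to1$, because $\mathrm{kl}(p,q)\le-\log(1-q)$ for $p\le q$.
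- If $0<z<\infty$, then $\hat\mu_e\to\mu_e$, and the claim follows by continuity.
- If $z=\infty$, then $\hat\mu_e$ and $U_{t,e}$ tend to $\mu_e$. By the quadratic expansion of $\mathrm{kl}$, both $U_{t,e}-\hat\mu_e$ and $b_{t,e}$ are asymptotic to $\sqrt{2\mu_e(1-\mu_e)/z_{t,e}}$. Now use (5).

For OVI, Lévy's conditional Borel–Cantelli lemma says that, almost surely, $N_e\to\infty$ if and only if $M_e\to\infty$, and in that case $N_e/M_e\to1$. Together with (3)–(5), this gives $I_\tau(A_\tau)\le v^*+o(1)$.

Suppose that some arm is visited finitely often, and choose such an arm $e$ at the earliest step. Take $a$ with $x_{a,e}>0$. The transition estimates at earlier steps converge, so $\hat x_{a,e}\to x_{a,e}$. All terms of the index are nonnegative and $U_{t,e}\to\infty$. Hence $I_t(a)\to\infty$, contradicting the maximality of $I_\tau(A_\tau)$.

So every arm is visited infinitely often. It follows that $N_e/M_e\to1$ for every arm and $\hat x_a\to x_a$ for every action. Equations (4) and (5) finish the proof. ∎

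In A.3 and A.4 we fix a sample path on which Lemma 2 holds.

### A.3 The bonuses approach the surrogate gaps

**Lemma 3.** The sequence $b_t$ is bounded, and all its limit points lie in $S$.

*Proof.* By (3), $\langle x_{A_\tau},b_\tau\rangle\to0$. Since $A_\tau$ maximizes the index, Lemma 2 gives $\langle x_a,b_\tau\rangle\le\Delta_a+o(1)$ for every $a$.

Any subsequence has a further subsequence on which $z_t\to z$ and $z_\tau\to z'$ in $[0,\infty]^d$. Every arm has positive weight in some action, so $\psi(z')$ is finite and lies in $S$. Counts are nondecreasing and $f_\tau/f_t\to1$, so $z\ge z'$. Therefore $b_t\to\psi(z)\le\psi(z')$, and $\psi(z)\in S$. ∎

In particular,
$$
b_{t,e}\to0\ \text{ for }e\notin E_0,\qquad
\liminf_t\sum_{e\in E_0}\Phi_e(b_{t,e})\ge\Phi^*.\tag{6}
$$

### A.4 Almost sure convergence

In this subsection, sums over arms run over $E_0$. Define the potential
$$
F_t=f_t\sum_e\Psi_e(M_e(t)/f_t)-R_{t-1}.
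$$

**Lemma 4.** $F_T\ge\Phi^*f_T-o(f_T+R_{T-1})$.

*Proof.* We pass from $F_t$ to $F_{t+1}$ in two stages.

First update the counts and the regret, keeping $f_t$ fixed. If $A_t$ is optimal, the potential does not change. Otherwise, by concavity, the change is at least
$$
\sum_ex_{A_t,e}\,\psi_e(z_{t,e}+1/f_t)-\Delta_{A_t}.
$$
We have $\psi_e(z_{t,e}+1/f_t)-b_{t,e}\to0$, since by Lemma 3 both terms have the same finite limit along any subsequence on which $z_{t,e}$ converges. For large $t$, Lemma 2 applied to an optimal action gives $I_t(A_t)\ge v^*$. Lemmas 2 and 3 and (6) then give
$$
\Delta_{A_t}\le\sum_ex_{A_t,e}b_{t,e}+o(1).
$$
Positive gaps are at least $\Delta_{\min}$, so the first stage changes the potential by at least $-o(1)\Delta_{A_t}$.

Next increase $f_t$ to $f_{t+1}$. By (2), the derivative of $f\mapsto f\Psi_e(M/f)$ is $\Phi_e(\psi_e(M/f))$, which decreases in $f$. By (6), the change is at least
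$$
(f_{t+1}-f_t)\sum_e\Phi_e(b_{t+1,e})\ge(f_{t+1}-f_t)(\Phi^*-o(1)).
$$
Summing both stages over $t<T$ proves the lemma. ∎

Put $r_T=R_{T-1}/f_T$. Lemmas 4 and 1 give, respectively,
$$
\Phi^*+r_T-\sum_e\Psi_e(z_{T,e})\le o(1+r_T),\qquad
r_T\ge\sum_es_e^*z_{T,e}-o(1).\tag{7}
$$
The second inequality gives $z_{T,e}=O(1+r_T)$. Since $\Psi_e(z)=o(z)$, the first then shows that $r_T$ is bounded. We can thus rewrite the first inequality as
$$
\sum_e\big[\Phi_e(s_e^*)+s_e^*z_{T,e}-\Psi_e(z_{T,e})\big]
+\Big[r_T-\sum_es_e^*z_{T,e}\Big]\le o(1).
$$
Each bracket in the first sum is nonnegative by (2), and the last bracket is at least $-o(1)$ by (7). Hence every bracket tends to zero.

The bracket for arm $e$ is a convex function of $z_{T,e}\ge0$ whose only zero is $1/D_e(s_e^*)$. Therefore $z_{T,e}\to1/D_e(s_e^*)$, and the last bracket gives $r_T\to\sum_es_e^*/D_e(s_e^*)$. Since $N_e/M_e\to1$ and the regret has bounded increments, both almost sure limits follow.

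### A.5 Convergence in $L^1$

By dominated convergence, it suffices to show $R_T\le Cf_T+Z$ for a constant $C$ and an integrable $Z$ that do not depend on $T$.

Let $\eta=\Delta_{\min}/(2m)$ and fix an optimal $a^*$. By (4), every suboptimal round has one of two types:

1. $\xi^{a^*}_{t,e}\le-\eta$ for some $e$.
2. $\xi^{A_t}_{t,e}\ge\eta$ for some $e$ with $x_{A_t,e}>0$.

Once $f_t\ge2$, an unvisited triple cannot cause type 1. A Chernoff bound at each sample size then bounds the probability of type 1 by
$$
d\sum_{N\ge1}\exp\big(-f_t-N\eta^2/(2\sigma^2)\big).
$$
For KL-CUCB, this uses $\mathrm{kl}(p,\mu_e)\ge\mathrm{kl}(p,\mu_e-\eta)+2\eta^2$ for $p\le\mu_e-\eta$. The bound is summable in $t$, so the total number of type 1 rounds is integrable.

For type 2, we have $\xi^a_{t,e}\le\sqrt{2\sigma^2f_t/N_e}+\epsilon^a_{t,e}$, using Pinsker's inequality for KL-CUCB. Let $Y_e$ be one plus the last sample size at which an error of arm $e$ exceeds $\eta/2$, or 1 if there is none. It has an exponential tail. A type 2 round $t\le T$ caused by $e$ requires
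$$
N_e(t)\le8\sigma^2f_T/\eta^2+Y_e.
$$

Let $p$ be the least positive entry among the vectors $x_a$. Let $J_e(t)$ count the rounds $k<t$ with $x_{A_k,e}>0$. Each such round samples $e$ with conditional probability at least $p$. Put $Y'_e=\sup_t(pJ_e(t)/2-N_e(t))_+$. The Azuma–Hoeffding inequality gives
$$
\mathbb P(Y'_e>y)\le\sum_{j\ge1}e^{-p^2j/2-2py},
$$
so $Y'_e$ is integrable. The number of type 2 rounds caused by $e$ up to time $T$ is at most
$$
1+\frac2p\big(8\sigma^2f_T/\eta^2+Y_e+Y'_e\big).
$$
Summing over arms, adding the type 1 rounds and multiplying by the largest gap gives the required bound. ∎

## Appendix B. Proof of Theorem 3

Here $E_0=[d]\setminus a^*$. Take a limit point $n^*$ of CUCB's play counts of the suboptimal actions, divided by $2\sigma^2f_T$. By Theorem 2, it has cost $H$ and arm weights $w_e=(s_e^*)^{-2}$. It is feasible in (1) because
$$
\sum_{e\in a\setminus a^*}(s_e^*)^2\le\Big(\sum_{e\in a\setminus a^*}s_e^*\Big)^2\le\Delta_a^2.\tag{8}
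$$

**Part 1.** Feasibility of $n^*$ gives $c\le H$. Now let $n$ be any feasible point, with cost $K$. By Cauchy–Schwarz, $s_e=(mw_e)^{-1/2}$ on $E_0$ defines a point of $S$. Also $\sum_es_e^*w_e\le K$, since $s^*\in S$. Hence
$$
H\le\sum_{e\in E_0}\sqrt{mw_e}\le\sqrt{mHK},
$$
and $H\le mc$. For two disjoint actions of size $m$ with gap $\Delta$, we have $H=m^2/\Delta$ and $c=m/\Delta$. Part 3 gives instances with $H=c$.

**Part 2.** Every $s\in S$ satisfies $s_e\le\delta_e$. If the stated condition holds, then $\delta\in S$, so $s^*=\delta$. Every feasible $n$ has $w_e\ge\delta_e^{-2}$, and therefore costs at least $\sum_e\delta_ew_e\ge H$.

Suppose that the condition fails. Then $B=\{e\in E_0:s_e^*=\delta_e\}$ omits some $e_0\in E_0$. Choose $a\ni e_0$ with $n_a^*>0$. Decrease its weight by $\theta>0$. For each $e\in a\cap B$, add $\theta$ to the weight of an action attaining $\delta_e$. The arm weights on $B$ are unchanged, and the cost falls by
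$$
\theta\Big(\Delta_a-\sum_{e\in a\cap B}s_e^*\Big)\ge\theta s_{e_0}^*>0.
$$
Constraints of (1) involving at least two arms are strict at $n^*$ by (8). Those involving a single arm $e\notin B$ are strict because $s_e^*<\delta_e$. The other constraints are unaffected. So the new point is feasible for small $\theta$, and $c<H$.

**Part 3.** For two bases $a,a^*$ of a matroid, Brualdi (1969) gives a bijection $\pi:a\setminus a^*\to a^*\setminus a$ such that each $a^*-\pi(e)+e$ is a basis. Thus
$$
\Delta_a=\sum_{e\in a\setminus a^*}(\mu_{\pi(e)}-\mu_e)\ge\sum_{e\in a\setminus a^*}\delta_e,
$$
and Part 2 applies.

Conversely, suppose that $\mathcal A$ is not the set of bases of a matroid. By matroid duality, the complements of its members violate the basis exchange axiom. So there are $a^*,a\in\mathcal A$ and $e\in a\setminus a^*$ such that $a^*-e'+e\notin\mathcal A$ for all $e'\in a^*\setminus a$.

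Give mean 2 to the arms of $a\cap a^*$, mean $1+1/(2m)$ to those of $a^*\setminus a$, mean 1 to those of $a\setminus a^*$, and mean 0 to the rest. Then $a^*$ is the unique optimum and $\Delta_a\le1/2$. Any action that adds only $e$ to $a^*$ must remove an arm of $a\cap a^*$, so $\delta_e\ge1$. Part 2 gives $H>c$. ∎

## Appendix C. Proof of Proposition 1

Relabel so that the identity matching is optimal. Give arc $i\to j$ the length $\ell_{ij}=\mu_{ii}-\mu_{ij}$. The gap of a permutation is the total length of its nontrivial cycles, so every such cycle has length at least $\Delta$. Let $\rho$ be the shortest-path distance. For $i\ne j$, set
$$
s_{ij}=\frac1n\sum_{k=1}^n\big[\rho(k,i)+\ell_{ij}-\rho(k,j)\big].
$$
Each bracket is nonnegative, and the distance terms cancel around cycles. Hence $s\in S$.

Fix $j$ and a set $B\subseteq[n]\setminus\{j\}$ of size $r$. For each $i\in B$, the bracket with $k=j$ is at least $\Delta$. For distinct $i,k\in B$, the brackets indexed by $(i,k)$ and $(k,i)$ sum to at least $\rho(k,i)+\rho(i,k)\ge\Delta$. Therefore
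$$
\sum_{i\in B}s_{ij}\ge\frac\Delta n\cdot\frac{r(r+1)}2.
$$

Sort the numbers $s_{ij}$, $i\neq j$, as $u_1\le\dots\le u_{n-1}$, and put $t_l=l\Delta/n$. All partial sums of $t_l-u_l$ are nonpositive. Convexity of $1/u$ and Abel summation with the nonincreasing weights $u_l^{-2}$ give
$$
\sum_l\Big(\frac1{u_l}-\frac1{t_l}\Big)\le\sum_l\frac{t_l-u_l}{u_l^2}\le0.
$$
Summing over $j$ proves the upper bound.

For equality, take $\mu_{ij}=\Delta-\frac\Delta n\big((j-i)\bmod n\big)$. Circulant digraphs play a similar extremal role in Huang et al. (2012). Every non-identity permutation has a gap that is a positive multiple of $\Delta$. The cyclic shift by $l$ has gap $l\Delta$, so by Cauchy–Schwarz its $n$ arms contribute at least $n^2/(l\Delta)$ to $H$. The shifts $l=1,\dots,n-1$ partition $E_0$, which gives the matching lower bound. ∎
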